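# Self-Pruning of Quantile Regression Forests: An Oracle Inequality and Variable Importance Inference at Full Subsample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory bounds the variance of a fully grown honest forest by $s/n$, where $s\asymp n^\beta$ is the subsample size. Nakamura and Shiraishi (2025) identified this term as the cause of a phase transition at $\beta=1/2$ in quantile variable importance. We prove that the term disappears in the presence of sufficiently many independent noise covariates, and that polylogarithmically many suffice. For every $s\le n$, a greedy, fully grown, honest forest then attains the bias-plus-variance bound of the best pruning of its trees, up to a factor $n^\varepsilon$. This oracle inequality requires no smoothness, additivity or signal strength. In monotone Lipschitz models, it shows that the forest with $s=n$ attains the minimax exponent without tuning. It also yields root-$n$ inference for variable importance at $\beta=1$ whenever the pruned trees are accurate enough. With $o(\log n)$ covariates the inequality fails, and as a result a large group of pure noise covariates can appear highly important.

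## 1 Introduction

Quantile regression forests (QRF; Meinshausen, 2006; Athey et al., 2019) are usually built from deep trees and large subsamples. Their theory asks for small subsamples, because the variance of a fully grown honest forest is controlled through the ratio $s/n$ (Wager and Athey, 2018). Nakamura and Shiraishi (2025) showed how this variance enters the pinball-loss importance estimator as a bias, which dominates the sampling error once $\beta>1/2$. They concluded that accurate prediction and valid inference are in conflict, particularly in high dimensions. Their analysis keeps the dimension fixed, so it leaves open what happens when the dimension grows.

There is empirical reason to expect a different answer. Mentch and Zhou (2022) found that appending pure noise covariates can improve bagged trees and mislead importance tests. Goulet Coulombe (2020) proposed, on the basis of experiments and an idealized calculation, that a forest implicitly prunes its trees at the right depth.

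The available theorems do not explain these findings. High-dimensional rates for greedy forests limit the depth (Chi et al., 2022; Klusowski and Tian, 2024) or use small subsamples (Syrgkanis and Zampetakis, 2020). For splits that ignore the response, Lin and Jeon (2006) showed that fully grown forests converge at most logarithmically in fixed dimension. Arnould et al. (2023) obtained such a rate for median forests, and showed that high dimension helps to control their variance. Recent work studies stylized or population versions of the splitting rule (Mei et al., 2026; arXiv:2612.13104). We know of no earlier result that compares a fully grown, empirically split forest with optimal pruning.

This paper makes three contributions.

First, we prove such a comparison (Theorem 1). Suppose the covariates include enough independent noise, either naturally or because it was appended. Then the forest matches an oracle that knows the distribution and prunes each tree optimally, up to a factor $n^\varepsilon$. The result covers quantile and mean splitting, arbitrarily dependent signal covariates, and $s=n$. Minimax rates follow in monotone models (Theorem 2).

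Second, we show that the remainder of the importance estimator is governed by this oracle rather than by $s/n$ (Theorem 3). The usual confidence interval can therefore be valid at $\beta=1$ without bias correction.

Third, we show that the number of noise covariates cannot be reduced to $o(\log n)$, and we prove a version of the Mentch–Zhou effect for greedy trees (Theorem 4).

Section 2 gives the definitions. Section 3 treats the forest, Section 4 treats variable importance, and Section 5 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Preliminaries and Definitions

### 2.1 Conditional Quantiles and Variable Importance

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$. Let $\mu$ be the law of $X$. Let $P_x$, $F(\cdot\mid x)$ and $q_\tau(x)$ be the conditional law, distribution function and $\tau$-quantile of $Y$. The pinball risk is $\mathcal R_\tau(g)=\mathbb E\rho_\tau(Y-g(X))$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$.

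For a set $S$ of covariates, let $q_{\tau,-S}$ be the conditional quantile given the remaining covariates $X_{-S}$. The importance of $S$ is
$$V_\tau(S)=\mathcal R_\tau(q_{\tau,-S})-\mathcal R_\tau(q_\tau).$$

### 2.2 Heterogeneity of a Partition

**Definition 1 (Heterogeneity).** For $A\subset\mathbb R^p$, let
$$H(A)=\min\Big\{\mu(A),\ \inf_\nu\int_A\chi^2(P_x\,\|\,\nu)\,\mu(dx)\Big\},$$
where $\nu$ ranges over probability laws on $\mathbb R$. For a partition $\mathcal P$, let $H(\mathcal P)=\sum_{A\in\mathcal P}H(A)$.

The definition gives
$$\sum_i H(A_i)\le H(A)\quad\text{for disjoint }A_i\subset A. \tag{1}$$
Since $\mathrm{TV}^2\le\chi^2/4$, the triangle inequality gives
$$\int_A\int_A \mathrm{TV}(P_x,P_{x'})^2\,\mu(dx)\mu(dx')\le\mu(A)H(A). \tag{2}$$
For example, if $Y=g(X)+\mathcal N(0,1)$ with $g$ bounded, then $H(A)\asymp\mu(A)\operatorname{Var}(g(X)\mid X\in A)$. In this case $H(\mathcal P)$ has the order of the usual squared bias of the partition.

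## 3 Asymptotic Theory for Quantile Regression Forests

### 3.1 Estimator and Forest Construction

Each tree draws $s=2m$ observations without replacement and divides them at random into a *structure sample* and an *estimation sample*, both of size $m$. At a node $A$ with $n_A$ structure observations, it forms pseudo-outcomes by one of two rules.

- **Quantile rule:** $y_i=\mathbf 1\{Y_i\le\hat\theta_A\}$, where $\hat\theta_A$ is the empirical $\tau$-quantile of the structure responses in $A$.
- **Mean rule:** $y_i=Y_i$.

The node draws $\lceil\kappa p\rceil$ candidate covariates at random. Cuts lie midway between consecutive distinct values of a candidate. A cut is *admissible* if it leaves at least $\alpha n_A$ structure observations on each side. The tree selects the admissible cut that maximizes
$$\Delta=\frac{n_Ln_R}{n_A^2}(\bar y_L-\bar y_R)^2=\frac{\Psi^2}{n_Ln_R},\qquad \Psi=\sum_{i\text{ left}}(y_i-\bar y_A),$$
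where $L$ and $R$ refer to the two children. Ties are broken by covariate index and then by rank.

A node is a leaf only if it has no admissible cut, or if the selected cut would leave a child without estimation observations. There is no depth limit and no pruning.

Let $\hat F(\cdot\mid x)$ be the average, over $B$ trees, of the empirical distribution function of the estimation responses in the leaf containing $x$. The estimator is
$$\hat q_\tau(x)=\inf\{\theta:\hat F(\theta\mid x)\ge\tau\},$$
which minimizes the forest-weighted pinball loss.

### 3.2 Assumptions

The distribution of $Z$ may depend on $n$.

**Assumption 1 (Noise Covariates).** After an unknown reordering, $X=(U,W)\in\mathbb R^k\times\mathbb R^N$. The coordinates of $W$ are independent and have continuous distributions, and $W$ is independent of $(U,Y)$. Each $F(\cdot\mid x)$ is continuous. Under the mean rule, we also require $Y\in[0,1]$ and $\operatorname{Var}(Y\mid X)\ge\sigma_0^2>0$.

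**Assumption 2 (Forest Parameters).** The constants $\tau\in(0,1)$, $\alpha\in(0,1/3]$ and $\kappa\in(0,1]$ are fixed. Moreover, $2\le s\le n$ and $\log p\le(\log n)^2$.

The law of $U$ is unrestricted. The conditions on $W$ hold by construction if $W$ is simulated and appended to the data. The next assumption is used only to convert errors in probability level into errors in the quantile.

**Assumption 3 (Density and Tails).** For fixed $c_0,r_0,L_0>0$, the conditional density is at least $c_0$ within distance $r_0$ of $q_\tau(x)$, and $\mathbb E[e^{|Y|/L_0}\mid X]\le L_0$.

### 3.3 Oracle Inequality

A *pruning* of a tree is the partition $\mathcal P$ obtained by turning any chosen nodes into leaves. Define
$$\mathcal O_n=\mathbb E\min_{\mathcal P}\Big\{H(\mathcal P)+\frac{|\mathcal P|}{s}\Big\},$$
where the minimum is over the prunings of one tree of the forest. The two terms are the approximation error and the usual variance bound of the pruned tree. The minimizer may depend on the data and on the true distribution.

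**Theorem 1 (Self-Pruning).** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is a constant $C_*$, depending only on $\varepsilon$ and the constants in the assumptions, with the following property. If $n\ge C_*$ and*
$$N\ge\{(k+1)\log n\}^{C_*},$$
*then, for an independent test point $X=(U,W)$, each of the following is at most $n^\varepsilon(\mathcal O_n+B^{-1})$:*

1. *$\mathbb E\{\hat F(\theta(U)\mid X)-F(\theta(U)\mid X)\}^2$, for every measurable function $\theta$;*
2. *$\mathbb E\{F(\hat q_\tau(X)\mid X)-\tau\}^2$;*
3. *$\mathbb E\mathcal R_\tau(\hat q_\tau)-\mathcal R_\tau(q_\tau)$ and $\mathbb E\{\hat q_\tau(X)-q_\tau(X)\}^2$, if Assumption 3 also holds.*

*The same bounds hold with $\mathcal O_n$ replaced by*
$$\mathcal O_n^*=\mathbb E\min_{\mathcal P}\{H(\mathcal P)+|\mathcal P|/n\},$$
*where the minimum is now over prunings that split only nodes with $n_A>(\log n)^{C_*}$.*

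*Proof.* See Appendices A–C. ∎

Under the mean rule, integrating part 1 over constant $\theta\in[0,1]$ gives the same bound for the mean squared error of the honest regression forest.

**Remark 1 (Mechanism).** The proof has three parts.

1. The best noise covariate sets a threshold that every other covariate must beat, much like the random probes of Stoppiglia et al. (2003).
2. Once the heterogeneity of a node falls below the noise level, the covariates in $U$ rarely beat this threshold. The partition in $u$ essentially stops refining.
3. Different trees continue with different noise covariates, even when they share half of their structure observations. These later splits cancel in the forest average.

The main difficulty is that the data in each node have been selected by all the earlier greedy choices.

### 3.4 Rate of Convergence

**Assumption 4 (Monotone Model).** The dimension $k$ is fixed and the coordinates of $U$ are independent. Of these, $d$ are uniform on $[0,1]$ and the rest are uniform on $\{0,1\}$. For fixed $c_2,L_1>0$ and $\theta_-<\theta_+$:

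1. $\chi^2(P_u\|P_{u'})\le L_1\|u-u'\|^2$.
2. $F(\theta_-\mid u)\le\tau-c_2$ and $F(\theta_+\mid u)\ge\tau+c_2$.
3. For $\theta\in[\theta_-,\theta_+]$, the difference quotients of $F(\theta\mid u)$ in each coordinate $u_j$ have absolute value at least $c_2$ and a sign depending only on $j$.

Assumptions 3 and 4 hold, for instance, when $Y=g(U)+\mathcal N(0,1)$ for a fixed $g\in C^1([0,1]^k)$ with nonvanishing partial derivatives.

**Theorem 2 (Minimax Exponent without Tuning).** *Suppose Assumptions 1–4 hold and $\log N/\log\log n\to\infty$. Use the quantile rule with $\kappa=1$, $B\ge n$ and $s\asymp n^\beta$, where $0<\beta\le1$. Then the excess pinball risk and the mean squared error of $\hat q_\tau$ are at most*
$$n^{-2\beta/(2+d)+o(1)}\quad\text{if } d\ge1,\qquad\qquad n^{-1+o(1)}\quad\text{if } d=0.$$

*Proof.* See Appendix D. ∎

The Gaussian models above include small Lipschitz perturbations of a linear function. Hence the lower bound $n^{-2/(2+d)}$ of Stone (1982) applies, even when the signal covariates are known. The fully grown forest with $s=n$ attains this exponent.

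## 4 Asymptotic Analysis for Variable Importance

As in Nakamura and Shiraishi (2025), we train both forests on $n$ observations and evaluate them on $n$ independent observations:
$$\hat V_\tau(S)=\frac1n\sum_{i\in\mathcal I_{ev}}\big\{\rho_\tau(Y_i-\hat q_{\tau,-S}(X_i))-\rho_\tau(Y_i-\hat q_\tau(X_i))\big\}.$$
Let $v_S(Z)$ be the same loss difference at the true quantile functions, and let $\sigma_S^2=\operatorname{Var}v_S(Z)$.

### 4.1 Asymptotic Normality with Large Subsamples

**Theorem 3 (Inference without Undersmoothing).** *Suppose the hypotheses of Theorem 1, including Assumption 3, hold for both $(X,Y)$ and $(X_{-S},Y)$. Let $e_n$ be the sum of the two resulting bounds, in either version. Then*
$$\hat V_\tau(S)-V_\tau(S)=\frac1n\sum_{i\in\mathcal I_{ev}}\{v_S(Z_i)-V_\tau(S)\}+R_n,\qquad \mathbb E|R_n|\le3e_n.$$
*If $e_n=o(n^{-1/2})$ and $\liminf\sigma_S>0$, then*
$$\sqrt n\,\{\hat V_\tau(S)-V_\tau(S)\}/\hat\sigma_S\xrightarrow{d}\mathcal N(0,1),$$
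*where $\hat\sigma_S^2$ is the sample variance of the estimated loss differences.*

*In the setting of Theorem 2 with $S$ fixed, the condition on $e_n$ holds for all $\beta\in(0,1]$ if $d=0$, and for all $\beta\in(3/4,1]$ if $d=1$.*

*Proof.* We use the sample-splitting decomposition of Williamson et al. (2023). Given the training data, $R_n$ is an average of i.i.d. terms whose mean is the difference of the two excess risks. Since $\rho_\tau$ is 1-Lipschitz, their second moment is at most twice the sum of the two integrated squared errors. Theorem 1 gives
$$\mathbb E|R_n|\le e_n+\sqrt{2e_n/n}\le3e_n,$$
because $e_n\ge1/n$.

Assumption 3 bounds both quantile functions, so $v_S$ is bounded and the central limit theorem applies. The second-moment bound above also gives $\hat\sigma_S-\sigma_S\to0$ in probability.

Finally, Assumption 4 is preserved when independent coordinates are integrated out; for its first part, use the joint convexity of $\chi^2$. The bound on $\mathcal O_n^*$ in Appendix D therefore applies to both forests, and we take $\varepsilon$ small. ∎

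### 4.2 The Low-Dimensional Regime and Spurious Importance

The next result is a quantile version, in probability, of the variance lower bounds of Lin and Jeon (2006) and Wager and Athey (2018).

**Theorem 4 (Necessity of Many Covariates).** *Let $X$ be uniform on $[0,1]^p$. Let $Y$ be independent of $X$, with a fixed bounded density satisfying Assumption 3. Use the quantile rule under Assumption 2, with $B\ge n$, $s\asymp n^\beta$ and $1/2<\beta<1$.*

1. *If $p=o(\log n)$, then for every $\varepsilon>0$ the excess pinball risk is at least $n^{\beta-1-\varepsilon}$ with probability tending to one.*
2. *If $\log p/\log\log n\to\infty$ and $1\le p-|S|=o(\log n)$, then $\sqrt n\,\hat V_\tau(S)\to+\infty$ in probability, although $V_\tau(S)=0$.*

*Proof.* See Appendix E. ∎

Here $\mathcal O_n=1/s$, so part 1 shows that Theorem 1 fails for $N=o(\log n)$.

## 5 Discussion

### 5.1 Prediction and Inference

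The obstruction at $\beta=1/2$ is real when there are $o(\log n)$ covariates. With a sufficiently large power of $\log n$ noise covariates, it is replaced by the accuracy of the optimally pruned trees. In the monotone model with $d\le1$, the single choice $s=n$ then gives both the minimax prediction exponent and valid inference.

For $d\ge2$, no estimator has excess risk $o(n^{-1/2})$ uniformly over the model, and Theorem 3 gives only a rate. That restriction comes from the estimation problem and is unrelated to the subsample size.

### 5.2 Limitations and Future Directions

The proof uses honesty, balanced splits and independent noise covariates. The exponent $C_*$ is not optimized, so the theorem does not prescribe how much noise to append in practice.

The oracle measures heterogeneity of the whole conditional law, which can exceed that of a single quantile. It is also a single-tree bound: we do not claim to match any further bias reduction obtained by averaging pruned trees.

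The range of $N$ between $\log n$ and $(\log n)^{C_*}$ remains open, as does the case of correlated noise covariates.

## Appendix A. Conventions and Basic Inequalities

### A.1 Parameters and Terminology

Every tree has depth at most $D=\lceil\log n/\log(1/(1-\alpha))\rceil$. Set
$$\Gamma=\lceil(\log n)^4\rceil,\quad h=\lceil a\log\log n\rceil,\quad \ell=\lceil D/h\rceil,\quad\delta=(\alpha/4)^{2h},\quad m_0=\delta^{-2}.$$
We first choose $a\ge4$ large in terms of $\varepsilon$, and then $C_*$ large in terms of $a$. For large $n$,
$$\sqrt\delta\le\Gamma^{-2},\qquad\Gamma^8\le m_0\le(\log n)^{C_*}.$$
Generic constants $c,C$ do not depend on $a$ or $C_*$. "With high probability" means with probability $1-O(n^{-5})$.

We draw the candidate sets in advance, one for each position in the binary tree. The *structure tree* is the tree grown without regard to the estimation sample, so the actual tree is a pruning of it.

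- A node of the structure tree is *large* if $n_A>m_0$.
- A *bud* is the first node on a path that is not large.
- A large node is *exhausted* if $H(A)\le1/m$.

By (1), the large descendants of an exhausted node are exhausted.

To order tied covariate values, use the randomized probability integral transform to write each $U_j$ as a nondecreasing function of a uniform variable. In these coordinates there are no ties, nodes are still boxes, and $H$ is unchanged. The admissibility and location of a cut depend only on the ranks and values of its two adjacent observations.

A node is specified by a *description*. This lists, for each ancestor, the covariate, the side taken, and the indices of the two observations adjacent to the cut. We call these at most $2D$ observations the *anchors*. There are at most $(D+1)(2pm^2)^D=e^{o(\Gamma)}$ descriptions. A fixed description determines a position in the tree. Given its anchors, it also determines a box, while the other observations remain i.i.d.

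### A.2 Uniform Concentration

We use concentration over sparse boxes, as in Wager and Walther (2015). The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) apply to a class with shatter coefficient $\mathcal S$ on $2m$ points. With probability at least $1-2\eta$, the counts $n(E)$ of all sets in the class satisfy
$$|n(E)-mP(E)|\le\sqrt{g\,mP(E)}+g,\qquad g=4\log(4\mathcal S/\eta).$$

Consider the sets $E=(A\setminus A')\times(-\infty,\theta]$, where $\theta\le\infty$ and the possibly empty boxes $A,A'$ restrict at most $D+1$ coordinates. Here $\log\mathcal S=O(D\log(np))=o(\Gamma)$. Hence, with high probability,
$$|n(E)-mP(E)|\le\sqrt{\Gamma\,mP(E)}+\Gamma \tag{3}$$
for all such sets, in both the structure sample and the estimation sample.

On this event, large nodes and their children satisfy $n_A=(1+o(1))m\mu(A)$. Every bud has $\mu(A)\le2m_0/m$ and contains an estimation observation. In particular, the actual tree agrees with the structure tree down to the buds.

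### A.3 A Maximal Inequality

Let $y_i\in[0,1]$, $i\in G$, be arranged in uniformly random order. Let $S_r$ be the sum of the first $r$ centered values $y_i-\bar y_G$. Then
$$\mathbb P\big(\max_r|S_r|\ge t\sqrt{|G|}\big)\le4e^{-t^2/4}. \tag{4}$$
Indeed, for $r\le|G|/2$, the process $S_r/(|G|-r)$ is a martingale with increments bounded by $2/|G|$. Apply the maximal Azuma inequality, and reverse the order for the remaining $r$.

## Appendix B. Structure of the Greedy Trees

Throughout this appendix, trees are structure trees and observations are structure observations. We write $\Psi_A$ for the value of $\Psi$ at the cut selected in $A$.

### B.1 The Threshold Set by Noise

**Lemma 1.** *There is $c_1>0$ such that, with high probability, every large node satisfies $|\Psi_A|\ge c_1\sqrt{n_A\log N}$.*

*Proof.* The pseudo-outcomes of a large node have empirical variance at least a constant $c_v>0$. This is immediate for the quantile rule. For the mean rule it follows from (3) and Assumption 1.

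Fix a description. Condition on the candidate sets, the responses, $U$, and the noise columns named in the description. This fixes the observations in its box $A$ and their pseudo-outcomes. Suppose that $n_A>m_0$ and that the variance is at least $c_v$. At least $\kappa N/2$ candidate noise columns remain, and they order these observations independently and uniformly.

The left side of a median cut on one such column is a uniform subset of size $\lfloor n_A/2\rfloor$. Generate it by pairing the observations at random, omitting one if necessary, and selecting one member of each pair with a fair coin. Then
$$\Psi=\tfrac12\sum_i\epsilon_id_i+O(1),$$
where the $\epsilon_i$ are independent signs and the $d_i\in[-1,1]$ are the within-pair differences. Since $\mathbb Ed_i^2\ge2c_v$, we have $\|d\|_2^2\ge c_vn_A/3$ with probability at least $c_v$.

By Ledoux and Talagrand (1991, inequality (4.2)), there is a numerical constant $K_0$ such that, for $|d_i|\le1$,
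$$\mathbb P\Big(\sum_i\epsilon_id_i>t\Big)\ge e^{-K_0t^2/\|d\|_2^2}\quad\text{whenever }K_0\|d\|_2\le t\le\|d\|_2^2/K_0.$$
Because $1\ll\log N\ll m_0$, we may take $t$ to be a small multiple of $\sqrt{n_A\log N}$. Each column therefore gives $|\Psi|\ge c\sqrt{n_A\log N}$ with probability at least $c_vN^{-1/2}$.

All the columns fail with probability at most $e^{-c\sqrt N}\le e^{-\Gamma}$, which allows a union bound over descriptions. Finally, the selected cut has $\Psi_A^2$ at least $4\alpha(1-\alpha)$ times the value of $\Psi^2$ at any candidate median cut. ∎

### B.2 Splits below an Exhausted Node

Fix $w\in\mathbb R^N$ and a set $J$ of at most $\ell$ noise covariates. Call the covariates in $U$ and in $J$ *marked*. The *piece* starting at a node $A$ is the part of the tree explored by the following rules.

- At a split on a marked covariate, follow both children.
- At a split on an unmarked covariate $j$, follow only the child on the side of $w_j$.
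- Stop a branch at a bud, or immediately after its $h$-th marked split.

**Lemma 2.** *For each fixed $w$, with high probability, every piece starting at an exhausted node contains fewer than $\Gamma$ marked splits, simultaneously for all $J$. The probability bound is uniform in $w$.*

*Proof.* **Step 1: Change of measure.** Fix $J$ and a description, and condition on its anchors and on the candidate sets. By (3), we need only consider boxes $A$ with $H(A)\le1/m<\mu(A)$. Choose $\nu$ such that
$$\int_A\chi^2(P_x\|\nu)\,d\mu\le2/m. \tag{5}$$
Define a law $\mathbb Q$ by replacing $P_x$ with $\nu$ for $x\in A$, for every observation other than the anchors. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le(1+2/m)^m\le e^2$. Consequently every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le e\sqrt{\mathbb Q(\mathcal E)}. \tag{6}$$

**Step 2: Scripts.** A *script* is a rooted binary tree with $\Gamma$ vertices, each having an optional left child and an optional right child. Every vertex carries a label $(t,j,z)$, where $j$ is a marked covariate and $0\le t\le D$ and $0\le z\le1/\delta$ are integers.

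The root of the script receives the observations in $A$. A vertex is executed as follows.

1. Repeat $t$ times: take the best admissible cut among the unmarked candidates and move to the side of $w$. Call the resulting node $A'$.
2. Order the observations in $A'$ by covariate $j$. The *window* consists of the ranks in $(z\delta n_{A'},(z+2)\delta n_{A'}]$.
3. Take the best admissible cut on $j$ whose two adjacent observations both lie in the window. Pass the two resulting nodes to the corresponding children of the vertex.

The anchors are *frozen* from the start. The observations in a window become frozen once its vertex has been executed. Let $G$ be the set of observations in $A'$ that were not frozen beforehand. The vertex *succeeds* if all the required cuts exist and its final cut satisfies
$$\Big|\sum_{i\in G,\ i\text{ left}}(y_i-\bar y_G)\Big|\ge\frac{c_1}2\sqrt{n_{A'}\log N}, \tag{7}$$
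where the $y_i$ are the pseudo-outcomes of $A'$.

Under $\mathbb Q$, condition further on which observations lie in $A$, on all responses, and on all unmarked covariates. Since $A$ is a box, the marked covariate vectors of its non-anchor observations are then i.i.d.

Execute the vertices with parents before children. At each vertex, reveal only which observations lie below, within and above the window, together with the marked covariates of those within it. This information determines the cut, whether the vertex succeeds, and the subsequent unmarked steps.

The observations in $G$ lay on a common side of every earlier window that they met. The revealed information is thus invariant under permutations of their marked covariate vectors, and their order in covariate $j$ is conditionally uniform. By (4), each vertex succeeds with conditional probability at most $4N^{-c_1^2/16}$.

There are at most $\{4(D+1)(k+\ell)(1+1/\delta)\}^\Gamma$ scripts. For $C_*$ large, the $\mathbb Q$-probability that some script succeeds at every vertex is therefore at most $e^{-2\Gamma}$. By (6), its $\mathbb P$-probability is at most $e^{1-\Gamma}$. There are $e^{o(\Gamma)}$ choices of the description and of $J$. Hence, with high probability, no script succeeds at every vertex.

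**Step 3: Many marked splits produce a successful script.** Work on the events of (3) and Lemma 1. Suppose that a piece starting at an exhausted node $A$ has at least $\Gamma$ marked splits. Select $\Gamma$ of them, closed under taking ancestors, and record them as a script. A suitable window exists at each split because $\delta m_0\ge1$.

The best cut overall is also the best in any subfamily containing it, so the script reproduces the actual nodes. It remains to verify (7).

For a node $A'$ in this execution, form $A^\circ\subset A'$ by moving each earlier scripted cut inward to the edge of its window, excluding the window itself. Apart from anchors, the frozen observations of $A'$ are those in $A'\setminus A^\circ$. Put
$$\varphi=\mu(A'\setminus A^\circ)/\mu(A').$$

An unmarked split leaves $\varphi$ unchanged, by independence. At a marked split, (3) shows that the slab spanned by the window has mass at most $4\delta\mu(A')$, and that each child has mass at least $\alpha\mu(A')/2$. The new value of $\varphi$ is then at most $(2/\alpha)(\varphi+4\delta)$. A branch has at most $h$ marked splits, so
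$$\varphi\le8\delta(2/\alpha)^h\le\sqrt\delta\le\Gamma^{-2}.$$

For $E\subset A$, the Cauchy–Schwarz inequality and (5) give
$$\big|\mathbb P(X\in E,\ Y\le\theta)-\mu(E)\nu((-\infty,\theta])\big|\le\sqrt{2\mu(E)/m}.$$
As a function of $Y$, the pseudo-outcome of $A'$ is an indicator of a half-line or an average of such indicators. Let $\bar\nu$ be its mean under $\nu$. For the differences of boxes $E\subset A'$ covered by (3), we obtain
$$\Big|\sum_{X_i\in E}(y_i-\bar\nu)\Big|\le C\big\{\sqrt{\Gamma m\mu(E)}+\Gamma\big\}.$$

Taking $E=A'$ gives $|\bar y_{A'}-\bar\nu|\le C\sqrt{\Gamma/n_{A'}}$. Now take $E$ to be $A'\setminus A^\circ$, or its intersection with the left child. Both $m\mu(E)$ and the number of observations in $E$ are $O(n_{A'}\Gamma^{-2})$. Hence
$$\Big|\sum_{X_i\in E}(y_i-\bar y_{A'})\Big|=o(\sqrt{n_{A'}}).$$
The anchors change these sums by at most $2D$.

The sum in (7) differs from $\Psi_{A'}$ by at most
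$$\Big|\sum_{i\notin G,\ i\text{ left}}(y_i-\bar y_{A'})\Big|+\Big|\sum_{i\notin G}(y_i-\bar y_{A'})\Big|=o(\sqrt{n_{A'}}),$$
where $i$ ranges over $A'$. Lemma 1 now gives (7) at every vertex, contradicting Step 2. ∎

### B.3 Counting Buds

Say that $w$ *violates* noise coordinate $j$ of a box if $w_j$ lies outside the $j$-th side of the box. Let $M$ be one plus the number of large nodes that are not exhausted.

**Lemma 3.** *On the event of Lemma 2, at most $n^{\varepsilon/4}M$ buds have $\ell$ or fewer coordinates violated by $w$.*

*Proof.* The large nodes that are not exhausted are closed under taking ancestors. They are the internal nodes of a subtree with $M$ terminal nodes, each of which is a bud or is exhausted.

Fix an exhausted terminal node and follow the path from it to a bud with at most $\ell$ violations. Start a piece with $J=\emptyset$. The path stays in this piece until one of three things happens:

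- it reaches the bud;
- it completes $h$ marked splits;
- it takes the side opposite to $w_j$ at an unmarked split on some covariate $j$.

In the last case $j$ is violated, and we add it to $J$. Unless the bud has been reached, start a new piece at the current node, which is again exhausted.

This procedure uses at most $D/h+\ell+1\le2\ell+1$ pieces. By Lemma 2, each piece has at most $\Gamma$ branches, and hence at most $\Gamma(D+1)$ possible exits. The exit determines both the next starting node and the next set $J$. The number of such buds below one terminal node is therefore at most
$$\{\Gamma(D+1)\}^{2\ell+1}\le\exp(Ca^{-1}\log n+C\log\log n).$$
This is at most $n^{\varepsilon/4}$ when $a$ is large. ∎

### B.4 Overlap between Two Trees

**Lemma 4.** *Grow two trees independently from the same data. With high probability, the following holds for every path of the first tree and every path of the second. Fewer than $\ell$ noise covariates are used both at a large node of the first path and anywhere on the second.*

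*Proof.* Let $I,I'$ index the two structure samples, and put $r=\lceil\ell/2\rceil$. Call an observation *fresh* if its index is outside $I'$. Note that
$$r\log N\ge c\,(C_*/a)\log n. \tag{8}$$

**Step 1: Most selected cuts are also strong on the fresh observations.** Condition on the data and the first tree. The indicators $f_i=\mathbf 1\{i\notin I'\}$ are distributed as independent Bernoulli variables with mean $\pi=1-m/n\ge1/2$, conditioned to sum to $n-m$. The conditioning event has probability at least $1/(n+1)$. Hoeffding's inequality gives, for any fixed vector $b$,
$$\mathbb P\Big(\Big|\sum_ib_i(f_i-\pi)\Big|> t\|b\|_2\Big)\le2(n+1)e^{-2t^2}. \tag{9}$$

For the observations in a large node $A$ of the first tree, set
$$z_i=y_i-\bar y_A,\qquad l_i=\mathbf 1\{i\text{ left}\}-n_L/n_A,\qquad b_i^A=z_il_i/\sqrt{n_A}.$$
Set $b_i^A=0$ for all other observations. Then $\sum_ib_i^A=\Psi_A/\sqrt{n_A}$. Call $A$ *atypical* if
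$$\Big|\sum_ib_i^A(f_i-\pi)\Big|>\frac{c_1}4\sqrt{\log N}.$$

If $A'$ lies $t$ levels below $A$, then $|\langle b^A,b^{A'}\rangle|\le\sqrt{n_{A'}/n_A}\le(1-\alpha)^{t/2}$. A signed sum of $r$ such vectors along a path therefore has squared norm at most $Cr$.

Apply (9) to these signed sums. There are at most $n$ paths and $3^D$ signed subsets of each. The probability that some path contains $r$ atypical nodes is at most $n^CN^{-cr}$, which is $O(n^{-5})$ by (8).

Let $G$ be the set of fresh observations in $A$. Again by (9), with high probability every large node satisfies
$$|G|\ge n_A/4,\qquad\Big|\sum_Gz_i\Big|+\Big|\sum_Gl_i\Big|\le C\sqrt{n_A\log n}.$$
We also have the identity
$$\sum_{i\in G,\ i\text{ left}}(y_i-\bar y_G)=\sum_Gz_il_i-\frac1{|G|}\sum_Gz_i\sum_Gl_i.$$
Together with Lemma 1, this shows that if a large node is not atypical and is split on covariate $j$, then
$$\max_t\Big|\sum_{i\in G,\ X_{ij}\le t}(y_i-\bar y_G)\Big|\ge\frac{c_1}5\sqrt{n_A\log N}. \tag{10}$$

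**Step 2: Covariates chosen by the second tree rarely satisfy (10).** Now condition instead on $I$, $I'$, the candidate sets, and the observations indexed by $I'$. This fixes the second tree. Choose a set $J$ of $r$ noise covariates from one of its paths, distinct depths $t_j<D$ for $j\in J$, and a sequence of left and right turns.

Follow these turns in a modified version of the first tree, in which covariate $j\in J$ is unavailable at depths less than $t_j$. The node at depth $t_j$ is determined without column $j$. So are the events (10) for the members of $J$ with smaller depths.

The fresh entries of column $j$ therefore order the fresh observations of that node uniformly at random. By (4), the probability that (10) holds for every $j\in J$ at its depth $t_j$ is at most $(4N^{-c_1^2/100})^r$.

There are at most $n4^DD^r$ choices of $J$, depths and turns. By (8), with high probability none of them satisfies all $r$ inequalities.

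**Step 3: Conclusion.** Suppose two paths share $\ell$ covariates as in the statement. Their first uses on the first path occur at distinct large nodes, and at least $\ell-(r-1)\ge r$ of these nodes are not atypical.

Take $r$ of the corresponding covariates as $J$, with $t_j$ the depth of first use. The modified path then coincides with the actual path, and (10) holds at all $r$ nodes. This contradicts Step 2. ∎

## Appendix C. Proof of Theorem 1

Using finitely many trees adds at most $1/B$ to the quantity in part 1, so we first take $B=\infty$. Let $\mathbb E_*$ denote expectation over the randomness of one tree given the data. Norms and inner products are those of $L^2(\mu)$.

For a leaf $L$ of the actual tree, let $\operatorname{av}_L$ denote the average over its estimation observations. For $x=(u,w)\in L$, define
$$T(x)=\xi_L(u)=\operatorname{av}_L\big[\mathbf 1\{Y_i\le\theta(u)\}-F(\theta(u)\mid X_i)\big],$$
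$$T^\circ(x)=\operatorname{av}_L\big[F(\theta(u)\mid X_i)-F(\theta(u)\mid x)\big].$$
The forest error in part 1 is $\mathbb E_*T+\mathbb E_*T^\circ$.

Condition on the tree's randomness, the structure sample and the estimation covariates. By honesty, for each $u$ the variables $\xi_L(u)$ are then independent across leaves, centered, and bounded by one.

### C.1 Approximation Bias

On the event (3), each leaf lies in a bud. Thus $T^\circ(x)^2$ is at most the sum of $\mathrm{TV}(P_{X_i},P_x)^2$ over the estimation observations in the bud of $x$. The buds are independent of the estimation sample and have mass at most $2m_0/m$. Jensen's inequality and (2) give
$$\mathbb E\|\mathbb E_*T^\circ\|^2\le2m_0\,\mathbb E\sum_{\text{buds }A}H(A)+O(n^{-5}). \tag{11}$$

### C.2 Decomposition of the Sampling Error

We expand each leaf orthogonally in the noise coordinates. The link between such expansions and rarely queried coordinates is familiar from Schramm and Steif (2010).

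Write $L=L_U\times\prod_jL_j$ and $\lambda_j=\mathbb P(W_j\in L_j)$. Then
$$\prod_j\mathbf 1\{w_j\in L_j\}=\sum_Je_{L,J}(w),\qquad e_{L,J}(w)=\prod_{j\in J}\big(\mathbf 1\{w_j\in L_j\}-\lambda_j\big)\prod_{j\notin J}\lambda_j.$$
Terms with different sets $J$ are orthogonal, even when they come from different leaves or different trees. A term vanishes unless every member of $J$ is used on the path to $L$. Moreover,
$$\|e_{L,J}\|^2=\Big(\prod_j\lambda_j\Big)\,\mathbb P(W\text{ violates exactly the coordinates }J\text{ of }L). \tag{12}$$

Let $\Lambda(L)$ be the set of noise covariates used at large ancestors of $L$. Define
$$T^{\rm low}(u,w)=\sum_L\xi_L(u)\mathbf 1\{u\in L_U\}\sum_{J:\,|J\cap\Lambda(L)|<\ell}e_{L,J}(w),\qquad T^{\rm high}=T-T^{\rm low}.$$

### C.3 The High-Order Part

For two independent trees on the same data,
$$\mathbb E\|\mathbb E_*T^{\rm high}\|^2=\mathbb E\langle T^{\rm high},T'^{\,\rm high}\rangle.$$
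A nonzero term in this inner product requires a set $J$ containing $\ell$ members of some $\Lambda(L)$, all of which are used on a single path of the second tree. The inner product therefore vanishes on the event of Lemma 4.

In all cases, $\|T^{\rm high}\|\le\sum_L\sqrt{\mu(L)}\le\sqrt m$. Hence
$$\mathbb E\|\mathbb E_*T^{\rm high}\|^2=O(n^{-4}). \tag{13}$$

### C.4 The Low-Order Part

The conditional independence of the $\xi_L$, together with (12), gives
$$\mathbb E\|T^{\rm low}\|^2\le\mathbb E\sum_L\mu(L)\,\mathbf 1\{W\text{ violates fewer than }\ell\text{ coordinates of }L\text{ in }\Lambda(L)\},$$
where $W$ is independent of the data. The sum is always at most one.

If the indicator equals one, then $W$ violates fewer than $\ell$ coordinates of the bud containing $L$. Group the leaves by bud and apply Lemma 3 for each value of $W$. This gives
$$\mathbb E\|T^{\rm low}\|^2\le\frac{2m_0}m\,n^{\varepsilon/4}\,\mathbb EM+O(n^{-5}).$$

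For each $x$, the variable $\mathbb E_*T^{\rm low}(x)$ is a centered U-statistic of order $s$. Its variance is at most $s/n$ times the variance of its kernel (Hoeffding, 1948), and the latter is at most $\mathbb ET^{\rm low}(x)^2$. Therefore
$$\mathbb E\|\mathbb E_*T^{\rm low}\|^2\le4m_0n^{\varepsilon/4}\,\frac{\mathbb EM}n+O(n^{-5}). \tag{14}$$

### C.5 Comparison with the Best Pruning

Let $\mathcal P$ be a pruning that splits only large nodes. Every bud lies in a cell of $\mathcal P$, so (1) gives $\sum_{\text{buds}}H(A)\le H(\mathcal P)$.

A large node that is not exhausted is either split by $\mathcal P$ or contained in one of its cells. There are at most $|\mathcal P|-1$ nodes of the first kind. By (1), there are at most $mH(\mathcal P)$ nodes of the second kind at each depth. Thus
$$M\le|\mathcal P|+(D+1)\,mH(\mathcal P).$$

By (11), (13) and (14), the quantity in part 1 is at most
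$$Cm_0Dn^{\varepsilon/4}\,\mathbb E\min_{\mathcal P}\{H(\mathcal P)+|\mathcal P|/n\}+B^{-1},$$
with the minimum over prunings that split only large nodes. The negligible terms have been absorbed because the minimum is at least $1/n$.

Since $m_0\le(\log n)^{C_*}$, the expected minimum is at most $\mathcal O_n^*$. It is also at most $Cm_0\mathcal O_n$. Indeed, on the event (3), cutting an arbitrary pruning $\mathcal P$ back to the buds increases its heterogeneity by at most $4m_0|\mathcal P|/s$.

This proves part 1, for either oracle, with $n^{\varepsilon/2}$ in place of $n^\varepsilon$. Denote that bound by $e\ge1/n$.

### C.6 Conclusion for Quantiles

If $F(\hat q_\tau(x)\mid x)>\tau+t$, then $\hat F(q_{\tau+t}(x)\mid x)<\tau$. If $F(\hat q_\tau(x)\mid x)<\tau-t$, then $\hat F(q_{\tau-t}(x)\mid x)\ge\tau$. The true quantiles depend only on $u$, so part 1 and Chebyshev's inequality give
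$$\mathbb P\big(|F(\hat q_\tau(X)\mid X)-\tau|>t\big)\le2e/t^2.$$
Integrating over $t\in[n^{-1/2},1]$ bounds the quantity in part 2 by $Ce\log n$.

For part 3, put $\zeta=|\hat q_\tau(X)-q_\tau(X)|$ and $\omega=|F(\hat q_\tau(X)\mid X)-\tau|$. Assumption 3 gives $\omega\ge c_0\min(\zeta,r_0)$, and so $\zeta\le C(1+\zeta)\omega$. The conditional excess loss is
$$\int_{q_\tau(X)}^{\hat q_\tau(X)}\{F(\theta\mid X)-\tau\}\,d\theta\le\zeta\omega.$$
Both this loss and $\zeta^2$ are therefore at most $C(1+\zeta)^2\omega^2$.

Finally, $\zeta\le C+\max_i|Y_i|$. Truncating the maximum at $C\log n$ and using the exponential moment bounds both quantities in part 3 by $Ce(\log n)^3$. The logarithmic factors are absorbed by $n^{\varepsilon/2}$. ∎

## Appendix D. Proof of Theorem 2

Fix $\varepsilon>0$ and the corresponding $C_*$. Put
$$m_1=(\log n)^{C_*},\qquad t_*=(m_1^2/m)^{1/(2+d)}.$$
For a node $A$, let $t_j$ be the diameter of the support of $U_j$ in $A$. Prune each path at the first node with $\max_jt_j<t_*$.

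On the event (3), we show by induction that every split above this pruning uses a coordinate of $U$, and that every continuous side remains at least $ct_*$.

Consider a node with $\max_jt_j\ge t_*$ for which these properties hold so far. Its mass is at least $ct_*^d$, so $n_A\ge cm_1^2/t_*^2$. Hence $n_A>m_1$ and $\sqrt{\Gamma/n_A}=o(t_*)$. By (3), we also have $\hat\theta_A\in[\theta_-,\theta_+]$.

For an admissible cut, consider the difference between the two children's population distribution functions at $\hat\theta_A$. This difference is zero for a noise covariate. For $U_j$, independence and Assumption 4 place its absolute value between $c_2t_j/2$ and $\sqrt{L_1}\,t_j$. By (3), the empirical difference has error $o(t_*)$, uniformly over admissible cuts.

The coordinate with the largest $t_j$ has an admissible cut; for a binary coordinate this uses $\alpha\le1/3$. The factor $n_Ln_R/n_A^2$ lies between $\alpha(1-\alpha)$ and $1/4$. The selected covariate is therefore some $U_j$ with $t_j\ge c'\max_it_i\ge c't_*$, where $c'$ depends only on $\alpha$, $c_2$ and $L_1$. If that coordinate is continuous, (3) shows that both new sides have length at least $\alpha c't_*/2$. This completes the induction.

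The pruning has at most $Ct_*^{-d}$ cells and splits only nodes with $n_A>m_1$. Taking $\nu=P_u$ for a point $u$ of each cell gives $H(\mathcal P)\le Ct_*^2$. When $d=0$, it gives $H(\mathcal P)=0$. Thus
$$\mathcal O_n^*\le C\big\{t_*^2\,\mathbf 1\{d\ge1\}+t_*^{-d}/n\big\}.$$
Apply Theorem 1 and let $\varepsilon$ be arbitrarily small. ∎

## Appendix E. Proof of Theorem 4

**Step 1: Projection.** Fix $x$. Write $q$ for the constant true quantile, $r=n/s$, and $\psi_i=\mathbf 1\{Y_i\le q\}-\tau$. Let $\omega(z)\in[0,1]$ be the expected weight that a tree, predicting at $x$, assigns to an estimation observation located at $z$. Then $\int\omega\,d\mu=1/m$.

By honesty, the tree's centered estimate has conditional mean zero given any one structure observation. In Hoeffding's decomposition, the terms of order at least two have total variance at most $(s/n)^2$ times that of the kernel. Since $B\ge n$ and $\beta>1/2$, it follows that
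$$\hat F(q\mid x)-\tau=\frac1{2r}\sum_{i=1}^n\omega(X_i)\psi_i+O_{L^2}(1/r). \tag{15}$$

**Step 2: Many weights are not small.** Inequality (3) needs no lower bound on $N$. A leaf either has one structure observation, or has a balanced cut with a child containing no estimation observation. In both cases, (3) bounds its volume by $C\Gamma/m$.

All but $o(1)$ of the expected weight therefore lies in
$$E_x=\Big\{z:\prod_j|z_j-x_j|\le C\Gamma/m\Big\}.$$
Fix $0<\gamma<(1-\beta)/6$. Since $\int_0^1|z-x_j|^{\gamma-1}dz\le2/\gamma$ and $p=o(\log n)$, Markov's inequality gives
$$\mu(E_x)\le(C\Gamma/m)^{1-\gamma}(2/\gamma)^p\le n^{2\gamma}/m.$$

As $\int_{E_x}\omega\,d\mu\ge1/(2m)$ and $\omega\le1$, the set $\{\omega\ge n^{-2\gamma}/4\}$ has mass at least $1/(4m)$. With probability tending to one, it contains at least $r/4$ observations.

**Step 3: Anti-concentration.** Let $Q(\xi;\lambda)=\sup_y\mathbb P(y\le\xi\le y+\lambda)$. For independent summands, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
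$$Q\Big(\sum_i\xi_i;\lambda\Big)\le C\Big[\sum_i\{1-Q(\xi_i;\lambda)\}\Big]^{-1/2}.$$
Apply it conditionally on the covariates, on the event of Step 2. The sum $\sum_i\omega(X_i)\psi_i$ falls in any given interval of length $n^{-2\gamma}/8$ with probability at most $C/\sqrt r$. By (15),
$$\mathbb P\big(|\hat F(q\mid x)-\tau|\le n^{-3\gamma}r^{-1/2}\big)\to0\quad\text{uniformly in }x.$$

**Step 4: Excess risk.** Put $t=n^{-4\gamma}r^{-1/2}$. If $|\hat q_\tau(x)-q|<t$, then
$$|\hat F(q\mid x)-\tau|\le\hat F(q+t\mid x)-\hat F(q-t\mid x).$$
The right side has mean $O(t)$, by honesty and the bounded density. Step 3 and Markov's inequality show that $\mathbb P(|\hat q_\tau(x)-q|<t)\to0$ uniformly in $x$.

By Fubini's theorem, with probability tending to one the error is at least $t$ on half of the cube. The excess risk is then at least $ct^2\asymp n^{\beta-1-8\gamma}$. This proves part 1.

**Step 5: Spurious importance.** Given the training data, the mean of $\hat V_\tau(S)$ is the restricted excess risk minus the full excess risk. By part 1, the first is at least $n^{\beta-1-\varepsilon}$ with probability tending to one. The second is $O_p(n^{-1+\varepsilon})$, by Theorem 1 with $k=0$ and $\mathcal O_n^*=1/n$.

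Both predictions are bounded by the largest absolute training response. The conditional standard deviation of $\hat V_\tau(S)$ is therefore $O_p(n^{-1/2}\log n)$. Choosing $\varepsilon<(\beta-1/2)/2$ proves part 2. ∎
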